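# Sharp Generalized Ambiguity Decompositions with Label-Free Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized ambiguity decomposition (GAD) of Audhkhasi, Sethy, Ramabhadran and Narayanan approximates the loss of an ensemble by the weighted expert loss minus a diversity term. Its error bound is one-sided, and it stays positive even when the ensemble predicts perfectly. Later work obtained exact decompositions for Bregman-type losses, but these exclude the common robust regression losses. We determine how accurate a decomposition with label-free diversity can be outside that class.

For convex ensembles and twice-differentiable losses, we find the exact worst-case error at a given curvature spread and the best constant that any label-free diversity can achieve. For smoother losses, we prove that the *relative* error at the centroid is at most a constant times the diversity, for all labels simultaneously. We identify the optimal constant and show that no other fusion rule or diversity measure improves it. We then evaluate it in closed form, in every dimension, for a class that includes the smooth absolute error, log-cosh, Cauchy and Welsch losses.

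## I. Introduction

Fusing several experts often gives a better predictor than using one, and the gain is usually attributed to their diversity [2]. Formulas that separate diversity from individual accuracy are used in several areas:

- *Active learning and pruning*, to choose instances and experts [4].
- *Deep learning*, to build training objectives for ensembles [5].
- *Ranking*, to weight the rankers being combined [6].
- *Semi-supervised learning*, to extract a training signal from unlabeled inputs [7].

Fix an input, and let the label $Y$ and the expert predictions $f_1,\dots,f_K$ lie in an open convex set $\Omega\subseteq\mathbb R^d$. Let the weights $w_k\ge0$ sum to one. For a loss $l$ and a fused prediction $f$, define

$$
\begin{aligned}
\text{Weighted expert loss:}&\quad W(Y)=\textstyle\sum_k w_k\,l(Y,f_k),\\
\text{Diversity:}&\quad D=W(f)-l(f,f),\\
\text{GAD approximation:}&\quad l_{\rm GAD}(Y,f)=W(Y)-D .
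\end{aligned}
$$

The diversity is *label-free*: it does not depend on $Y$. We also write $\sigma^2=\sum_k w_k|f_k-f|^2$ and $\beta(Y)=\sum_kw_k|Y-f_k|^2$. For the convex ensemble $f=\sum_kw_kf_k$, the ambiguity decomposition of Krogh and Vedelsby [3] is

$$|Y-f|^2=\beta(Y)-\sigma^2. \tag{1}$$

Audhkhasi et al. [1] extended (1) to scalar twice-differentiable losses. Let $M(y)$ and $m(y)$ be the extremes of the second derivative of $l(y,\cdot)$ on the interval spanned by $Y$ and the $f_k$. When $M(Y)\ge0$ and $M(f)>0$, their GAD theorem gives

$$l(Y,f)\le W(Y)-\frac{M(Y)}{M(f)}D+\frac12\big(M(Y)-m(Y)\big)\beta(Y). \tag{2}$$

The ratio $M(Y)/M(f)$ equals one for the regression losses they consider.

Later work took two directions. The first treats general losses and lets diversity depend on the label. It includes the Taylor expansions of Jiang et al. [4] and Buschjäger et al. [5], and the bounds of Ortega et al. [8].

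The second direction asks for exact identities with label-free diversity. Wood et al. obtained them for margin losses [9] and Bregman divergences [10], fusing the experts by a *centroid*, that is, a minimizer of $W$. Heskes [11] showed that a clean bias-variance decomposition forces the loss to be a Bregman divergence after a change of variables. These results do not determine the best achievable accuracy for other losses.

This paper gives three results on that question.

1. For convex ensembles, Theorem 1 gives the exact two-sided error bound at a given curvature spread. With the spread taken uniformly over labels, the constant $1/2$ in (2) becomes $(\sqrt{17}-1)/16\approx0.195$. The optimum over all label-free diversities is $(\sqrt5-1)/8\approx0.155$.

2. Our main result, Theorem 2, replaces the additive remainder by a relative one. At a centroid,
$$\kappa_-D\le\frac{l_{\rm GAD}(Y,f)}{l(Y,f)}-1\le\kappa_+D\qquad\text{for all }Y\ne f, \tag{3}$$
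where $\kappa_\pm$ depend only on the loss and are optimal. The relative error measured experimentally in [1] can therefore be bounded without labels. Corollary 1 transfers this bound to convex ensembles.

3. For smooth monotone radial losses $\rho(|y-z|)$ of negative type, Theorem 3 shows that the optimal constant $\max(|\kappa_-|,|\kappa_+|)$ equals $|\rho''''(0)|/\rho''(0)^2$.

Section II proves the decompositions. Section III computes their constants for common losses. Section IV compares them with earlier bounds, and Section V concludes.

## II. Sharp Generalized Ambiguity Decomposition Theorems

Subscripts $1$ and $2$ on $\nabla$ denote derivatives in the label and in the prediction. We begin with two lemmas.

**Lemma 1 (Jensen Gap from Curvature and Slope).** *Let $f=\sum_kw_kf_k$, and let $\phi$ be $C^2$ on a convex set containing every $f_k$. Suppose that on this set $\nabla^2\phi\preceq aI$ and $|\nabla\phi-c|\le b$ for a fixed vector $c$. Then, for $0\le r\le\sigma$,*

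$$\sum_kw_k\phi(f_k)-\phi(f)\le\frac a2r^2+b(\sigma-r).$$

*Proof.* Assume $\sigma>0$. Subtracting a linear function leaves the left side unchanged, so we may take $c=0$. Put $g_k=f+(r/\sigma)(f_k-f)$. These points have mean $f$ and variance $r^2$, so Taylor's theorem gives $\sum_kw_k\phi(g_k)-\phi(f)\le ar^2/2$. The slope bound and the Cauchy–Schwarz inequality give

$$\sum_kw_k[\phi(f_k)-\phi(g_k)]\le b\Big(1-\frac r\sigma\Big)\sum_kw_k|f_k-f|\le b(\sigma-r).$$

Adding the two inequalities proves the lemma. ∎

The case $r=\sigma$ is Hölder's classical bound [12]. Applied to $\phi=\frac{M(Y)}{M(f)}l(f,\cdot)-l(Y,\cdot)$, it already yields (2) with $\sigma^2$ in place of $\beta(Y)$. Theorem 1 will also use $r<\sigma$.

Call a loss $l:\Omega\times\Omega\to[0,\infty)$ *regular* if:

- it vanishes exactly on the diagonal;
- it is $C^1$ everywhere and $C^2$ near the diagonal;
- $G(f)=\nabla_{22}l(f,f)$ is positive definite for every $f$.

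Both gradients of a regular loss vanish on the diagonal. Differentiating these identities gives

$$\nabla_{11}l(f,f)=-\nabla_{12}l(f,f)=G(f). \tag{4}$$

Define the defect in the law of cosines by

$$N(y,f,z)=l(y,z)-l(y,f)-l(f,z)+\big\langle\nabla_2l(y,f),\,G(f)^{-1}\nabla_1l(f,z)\big\rangle .$$

Let $\kappa_-$ and $\kappa_+$ be the infimum and supremum of

$$\kappa(y,f,z)=\frac{N(y,f,z)}{l(y,f)\,l(f,z)}$$

over all $y,f,z\in\Omega$ with $y\ne f$ and $z\ne f$. Put $\kappa_*=\max(|\kappa_-|,|\kappa_+|)$.

This construction has several antecedents. Le Gouic et al. [13] use a similar defect, the hugging function, for squared geodesic distances. Liao and Berg [14] obtain sharp Jensen bounds from the extremes of a normalized Taylor remainder. The form $Q_f$ below is, up to normalization, the cross-curvature of optimal transport [15], which Wong and Yang [16] related to fourth-order expansions of divergences.

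**Lemma 2 (Law of Cosines for Loss Functions).** *Let $l$ be regular.*

*(a) $N$ and $\nabla_yN$ vanish at $y=f$. Likewise, $N$ and $\nabla_zN$ vanish at $z=f$.*

*(b) If $l$ is $C^4$, then as $u,v\to0$,*

$$N(f+u,f,f+v)=\tfrac14Q_f(u,v)+o(|u|^2|v|^2),$$

*where, with all derivatives taken at $(f,f)$,*

$$Q_f(u,v)=\nabla_{1122}l[u,u,v,v]+\big\langle\nabla_{112}l[u,u],\,G(f)^{-1}\nabla_{122}l[v,v]\big\rangle .$$

*(c) Suppose also that $l(y,z)\ge\mu|y-z|^2/2$ with $\mu>0$, that $\nabla_{112}l$ and $\nabla_{122}l$ have multilinear norm at most $C_3$, and that $\nabla_{1122}l$ has norm at most $C_4$. Then*

$$\kappa_*\le C_4/\mu^2+C_3^2/\mu^3 .$$

*Proof.* The values in (a) vanish by substitution. By (4), the gradient in $z$ at $z=f$ is $\nabla_2l(y,f)-GG^{-1}\nabla_2l(y,f)=0$. The gradient in $y$ is handled in the same way.

Put $n(a,b)=N(f+au,f,f+bv)$. By (a), Taylor's formula in each variable gives

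$$n(1,1)=\int_0^1\!\!\int_0^1(1-a)(1-b)\,\partial_a^2\partial_b^2n\;da\,db,$$

where

$$
\begin{aligned}
\partial_a^2\partial_b^2n={}&\nabla_{1122}l(f+au,f+bv)[u,u,v,v]\\
&+\big\langle\nabla_{112}l(f+au,f)[u,u],\,G(f)^{-1}\nabla_{122}l(f,f+bv)[v,v]\big\rangle .
\end{aligned}
$$

Continuity proves (b). Under the hypotheses of (c) we have $G\succeq\mu I$, so

$$|N|\le\tfrac14(C_4+C_3^2/\mu)|u|^2|v|^2 .$$

The denominator of $\kappa$ is at least $\mu^2|u|^2|v|^2/4$, which proves (c). ∎

By compactness, every regular $C^4$ loss satisfies the hypotheses of (c) on each open convex set with compact closure in $\Omega$. Neither convexity nor symmetry of the loss is required.

Our first theorem needs only two derivatives. We say that $l\in C^2(\Omega\times\Omega)$ has *curvature spread at most $s$* if each of $\nabla_{22}l$ and $\nabla_{12}l$ stays within operator-norm distance $s/2$ of some fixed matrix. For $l(y,z)=\rho(y-z)$ with $mI\preceq\nabla^2\rho\preceq MI$, this holds with $s=M-m$. Put

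$$\Psi(t,\sigma)=\begin{cases}\sigma t/2-t^2/8,&t\le2\sigma,\\ \sigma^2/2,&t\ge2\sigma,\end{cases}\qquad c_1=\frac{\sqrt{17}-1}{16},\qquad c_2=\frac{\sqrt5-1}{8}.$$

**Theorem 1 (Sharp Additive GAD).** *Let $l$ have curvature spread at most $s$, and let $f=\sum_kw_kf_k$.*

*(a) For every $Y$,*

$$|l(Y,f)-l_{\rm GAD}(Y,f)|\le s\,\Psi(|Y-f|,\sigma)\le c_1s\,\beta(Y).$$

*(b) There is a label-free number $D^\circ$ such that, for every $Y$,*

$$|l(Y,f)-W(Y)+D^\circ|\le c_2s\,\beta(Y).$$

*(c) None of $\Psi$, $c_1$ and $c_2$ can be decreased. This holds already for $\Omega=\mathbb R$, two equally weighted experts, and smooth losses $\rho(y-z)$ with any prescribed bounds $0<m<M$ on $\rho''$.*

*Proof.* Let $J(Y)=W(Y)-l(Y,f)$, so that $J(f)=D$. Take labels $Y_1,Y_2$ at distance $t$. The function $\phi=l(Y_1,\cdot)-l(Y_2,\cdot)$ satisfies Lemma 1 with $a=s$ and $b=st/2$. The slope bound follows by integrating $\nabla_{12}l$ along the segment between the labels. Choosing $r=\min(\sigma,t/2)$, and then exchanging the labels, gives

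$$|J(Y_1)-J(Y_2)|\le s\,\Psi(t,\sigma). \tag{5}$$

(a) Taking $Y_2=f$ gives the first inequality. The quadratic form $\sigma t/2-t^2/8$ in $(\sigma,t)$ has largest eigenvalue $c_1$, attained at $t=4c_1\sigma$, which lies in the range $t\le2\sigma$. For $t\ge2\sigma$ we have $\Psi\le(\sigma^2+t^2)/10$. Hence $\Psi\le c_1(\sigma^2+t^2)$, and (1) gives the second inequality.

(b) Write $t=2r$. The form $\sigma r-r^2/2$ has largest eigenvalue $2c_2$, attained at $r=4c_2\sigma$, which lies in the range $r\le\sigma$. For $r\ge\sigma$ we have $\Psi(2r,\sigma)\le(\sigma^2+r^2)/4$. Since $|Y_1-f|^2+|Y_2-f|^2\ge2r^2$,

$$\Psi(2r,\sigma)\le2c_2(\sigma^2+r^2)\le c_2\big(\beta(Y_1)+\beta(Y_2)\big). \tag{6}$$

By (5), the compact intervals with centers $J(Y)$ and radii $c_2s\beta(Y)$ intersect pairwise. They therefore share a point $D^\circ$, for example the supremum of their left endpoints.

(c) Place the experts at $\pm\sigma$. Then $f=0$ and

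$$J(Y)=\frac12\int(\sigma-|x|)_+\,\rho''(Y-x)\,dx .$$

Given $Y_1>Y_2$, let $\rho''$ equal $m$ below $(Y_1+Y_2)/2$ and $M$ above it, with $\rho(0)=\rho'(0)=0$. Then

$$J(Y_1)-J(Y_2)=\frac s2\int_{-t/2}^{t/2}(\sigma-|x|)_+\,dx=s\,\Psi(t,\sigma).$$

Smoothing the step within $[m,M]$ approaches this value, by dominated convergence. Taking $Y_2=0$ shows that $\Psi$ and $c_1$ are optimal.

Taking $Y_1=-Y_2=4c_2\sigma$ gives equality throughout (6). For any label-free diversity, the errors at these two labels sum to at least $|J(Y_1)-J(Y_2)|$. Hence $c_2$ is optimal. ∎

Theorem 1 is thus the best that a bound on curvature spread can give. The next theorem uses the finer information in $\kappa_\pm$. Call $f$ *balanced* if $\nabla W(f)=0$. Every centroid is balanced.

**Theorem 2 (Sharp Relative GAD).** *Let $l$ be regular with $\kappa_*<\infty$.*

*(a) Let $f\in\Omega$ be any fused prediction, and put $\delta=G(f)^{-1}\nabla W(f)$. For every $Y$ there is $\kappa\in[\kappa_-,\kappa_+]$ such that*

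$$(1+\kappa D)\,l(Y,f)=W(Y)-D+\langle\nabla_2l(Y,f),\delta\rangle. \tag{7}$$

*In particular, (3) holds whenever $f$ is balanced.*

*(b) Neither constant in (3) can be improved, even for two experts with arbitrarily small diversity.*

*(c) Suppose $f$ is balanced and $\kappa_*D<1$. Then $f$ is the unique centroid. Moreover, $(f,D)$ is the only pair $(\hat f,\hat D)\in\Omega\times\mathbb R$ that satisfies*

$$|W(Y)-\hat D-l(Y,\hat f)|\le C\,l(Y,\hat f)\qquad\text{for all }Y \tag{8}$$

*for some $C<1$. Consequently, for each $c<\kappa_*$ there is a two-expert ensemble on which no fusion rule and label-free diversity achieve (8) with $C=cD$.*

*Proof.* (a) Averaging the definition of $N$ over $z=f_k$ gives

$$\sum_kw_kN(Y,f,f_k)=W(Y)-l(Y,f)-D+\langle\nabla_2l(Y,f),\delta\rangle. \tag{9}$$

Each $N(Y,f,f_k)$ lies between $\kappa_-l(Y,f)l(f,f_k)$ and $\kappa_+l(Y,f)l(f,f_k)$. Lemma 2(a) covers the cases $Y=f$ and $f_k=f$. The left side of (9) therefore equals $\kappa D\,l(Y,f)$ for some $\kappa\in[\kappa_-,\kappa_+]$.

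(b) Fix $f$ and $y,z\ne f$. By (4), the map $x\mapsto\nabla_1l(f,x)$ has a $C^1$ local inverse near $x=f$. So for small $\tau>0$ there is a point $x_\tau=f+O(\tau)$ with

$$(1-\tau)\nabla_1l(f,x_\tau)+\tau\nabla_1l(f,z)=0 .$$

Thus $f$ is balanced for the experts $x_\tau,z$ with weights $1-\tau,\tau$. We have $l(f,x_\tau)=O(\tau^2)$, and Lemma 2(a) gives $N(y,f,x_\tau)=o(\tau)$. By (9),

$$\frac{l_{\rm GAD}(y,f)-l(y,f)}{D\,l(y,f)}=\frac{\tau N(y,f,z)+o(\tau)}{(\tau l(f,z)+o(\tau))\,l(y,f)}\longrightarrow\kappa(y,f,z).$$

Taking the infimum and supremum over $y,f,z$ proves (b).

(c) Suppose (8) holds with $C<1$. Setting $Y=\hat f$ gives $\hat D=W(\hat f)$. Then

$$W(Y)-W(\hat f)\ge(1-C)\,l(Y,\hat f)>0\qquad\text{for }Y\ne\hat f .$$

So $\hat f$ is the unique minimizer of $W$ and $\hat D$ is its minimum value. At most one such pair exists, and by (a), $(f,D)$ is one.

For the last claim, use (b) to choose an ensemble with $\kappa_*D<1$ whose relative error exceeds $cD$ in absolute value at some label. A pair satisfying (8) with $C=cD<1$ would have to be $(f,D)$, which is a contradiction. ∎

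When $f$ is balanced and $1+\kappa_-D>0$, the theorem encloses the ensemble loss on both sides:

$$\frac{W(Y)-D}{1+\kappa_+D}\le l(Y,f)\le\frac{W(Y)-D}{1+\kappa_-D}. \tag{10}$$

The label enters only through the weighted expert loss. The bound also passes to risks. If $f$ is balanced and $D\le\Delta$ at every input, and the expert risks are finite, then $\mathbb E\,W(Y)-\mathbb E\,D$ approximates $\mathbb E\,l(Y,f)$ with relative error at most $\kappa_*\Delta$.

Identity (7) applies to a convex ensemble as it stands, with the extra term involving $\delta$. That term can be removed by reweighting the expert losses. The weights below invert those of iteratively reweighted least squares.

**Corollary 1 (Relative GAD for Convex Ensembles).** *In Theorem 2, suppose $\nabla_1l(y,z)=\gamma(y,z)(y-z)$ for a positive scalar function $\gamma$. Let $f=\sum_kw_kf_k$. Then (3) holds at $f$ when $W$ and $D$ are computed with the normalized label-free weights $\tilde w_k\propto w_k/\gamma(f,f_k)$.*

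*Proof.* The vector $\sum_k\tilde w_k\nabla_1l(f,f_k)$ is a multiple of $\sum_kw_k(f-f_k)=0$. So $f$ is balanced for the weights $\tilde w_k$. ∎

The hypothesis holds for every radial loss $\rho(|y-z|)$ with $\rho'>0$ on $(0,\infty)$. It also holds for every scalar loss whose derivative $\nabla_1l$ has the sign of $y-z$.

The next corollary determines the best additive error near the ensemble, over all nearby fused predictions and all label-free diversities.

**Corollary 2 (Local Minimax Error).** *Let $l$ be regular and $C^4$. Fix $f$ and a sufficiently small ball $V$ around it. Consider ensembles balanced at $f$ with $|f_k-f|\le r$, and put $q(u)=\frac14\sum_kw_kQ_f(u,f_k-f)$. Uniformly over these ensembles, as $r\to0$,*

$$\inf_{\hat f\in V,\ \hat D\in\mathbb R}\ \sup_{|Y-f|\le r}|W(Y)-\hat D-l(Y,\hat f)|=\frac12\Big(\max_{|u|\le r}q-\min_{|u|\le r}q\Big)+o(r^2\sigma^2).$$

*Proof.* By (9) and Lemma 2(b), for $|u|\le r$,

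$$W(f+u)-D-l(f+u,f)=q(u)+o(r^2\sigma^2).$$

Choosing $\hat f=f$ and $\hat D=D+(\max q+\min q)/2$ proves the upper bound.

For the lower bound, let a pair $(\hat f,\hat D)$ have maximal error $e$. Put $\eta=|\hat f-f|$ and $p=\nabla_1l(f,\hat f)$. By (4), $|p|\ge c\eta$ on $V$ for some $c>0$. The Hessian of $l(\cdot,\hat f)-l(\cdot,f)$ is $O(\eta)$ near $f$. Hence the signed error at $f+u$ is

$$E(u)=A+q(u)-\langle p,u\rangle+O(\eta r^2)+o(r^2\sigma^2),$$

where $A$ does not depend on $u$.

The function $q$ is even. Subtracting $E(-u)$ from $E(u)$, with $u$ of length $r$ parallel to $p$, gives $\eta r=O(e)+o(r^2\sigma^2)$. Averaging $E(u)$ and $E(-u)$ then gives

$$|A+q(u)|\le(1+O(r))\,e+o(r^2\sigma^2)\qquad\text{for all }|u|\le r .$$

Since $q=O(r^2\sigma^2)$, the lower bound follows. ∎

## III. Sharp GAD for Common Loss Functions

Applying Theorem 2 requires $\kappa_\pm$, which are extremes over triples of points. For a large class of losses, $\kappa_-$ and $\kappa_*$ can be read off from two derivatives at the origin.

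A loss is of *negative type* if $l(y,z)=\frac12\|\Phi(y)-\Phi(z)\|^2$ for some map $\Phi$ into a real Hilbert space. We use the following result of Schoenberg [17]. If

$$\psi(x)=bx+\int_0^\infty(1-e^{-\tau x})\,\nu(d\tau)$$

is finite for $x\ge0$, where $b\ge0$ and $\nu$ is a positive measure, then $\psi(|y-z|^2)$ is of negative type in every dimension. Such $\psi$ are the Bernstein functions vanishing at zero. They are closed under convergent positive sums and integrals. Standard examples, for $c>0$, are $1-e^{-x}$, $x/(x+c)$, $\log(1+cx)$ and $\sqrt{x+c}-\sqrt c$.

**Theorem 3 (Optimal Constant for Losses of Negative Type).** *Let $l$ be regular and of negative type, and put $U(y,f)=-N(y,f,y)$. Then*

$$\kappa_*=-\kappa_-=\sup_{y\ne f}\frac{U(y,f)}{l(y,f)^2}. \tag{11}$$

*Suppose also that $l(y,z)=\rho(|y-z|)$ on $\mathbb R^d$, where $\rho$ is even, $C^4$, and nondecreasing on $[0,\infty)$. Then*

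$$\kappa_*=-\kappa_-=\frac{|\rho''''(0)|}{\rho''(0)^2}. \tag{12}$$

*Proof.* Fix $f$ and put $\xi(y)=\Phi(y)-\Phi(f)$. Then

$$\langle\xi(y),\xi(z)\rangle=l(y,f)+l(f,z)-l(y,z).$$

Let $e_1,\dots,e_d$ be the standard basis, and put $t_i=\xi(f+he_i)/h$. As $h\to0$, the Gram matrix of the $t_i$ tends to $G(f)$ by (4). The vector $(\langle\xi(y),t_i\rangle)_i$ tends to $-\nabla_2l(y,f)$.

Let $P_h$ project onto the orthogonal complement of the $t_i$. The projection formula and the symmetry of $l$ give

$$\langle P_h\xi(y),P_h\xi(z)\rangle\longrightarrow-N(y,f,z).$$

Hence $U\ge0$, and the Cauchy–Schwarz inequality gives

$$|N(y,f,z)|\le\sqrt{U(y,f)\,U(z,f)}. \tag{13}$$

So $|\kappa|$ is at most the supremum in (11). Since $\kappa(y,f,y)=-U(y,f)/l(y,f)^2$, this proves (11).

In the radial case, put $g=\rho''(0)>0$. Then $U$ depends only on $r=|y-f|$:

$$U(r)=2\rho(r)-\rho'(r)^2/g .$$

Taylor expansion gives $U(r)=-\rho''''(0)r^4/4+o(r^4)$. As $U\ge0$, we may write $-\rho''''(0)=c^2g^2$ with $c\ge0$. Then $U(r)/\rho(r)^2\to c^2$ as $r\to0$. It remains to prove $U\le c^2\rho^2$ everywhere.

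For fixed $r$, as $h\to0$,

$$N(he_1,0,re_1)=\rho(r-h)-\rho(h)-\rho(r)+\frac{\rho'(h)\rho'(r)}g=\frac{h^2}2\big(\rho''(r)-g\big)+o(h^2).$$

Also $\sqrt{U(h)}=cgh^2/2+o(h^2)$. So (13) implies $|g-\rho''(r)|\le cg\sqrt{U(r)}$. Since $\rho'\ge0$ on $[0,\infty)$,

$$U'=2\rho'\,(1-\rho''/g)\le2c\rho'\sqrt U .$$

Thus $(\sqrt{U+\eta})'\le c\rho'$ for every $\eta>0$. Integrating from $0$ and letting $\eta\to0$ gives $\sqrt U\le c\rho$. ∎

Geometrically, (11) is the inverse square of Federer's expression for the reach of $\Phi(\Omega)$ [18]. Formula (12) parallels the known fact that the reach of a compact submanifold is set either by curvature or by a bottleneck [19].

### A. Squared Error and Bregman Losses

Suppose a regular loss has the form

$$l(y,z)=a(y)+b(z)-\langle u(y),v(z)\rangle \tag{14}$$

with $C^1$ maps $u,v:\Omega\to\mathbb R^d$. Let $A,B$ be their Jacobians at $f$, and put $\Delta u=u(y)-u(f)$ and $\Delta v=v(z)-v(f)$. Then

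$$G=A^\top B,\qquad\nabla_2l(y,f)=-B^\top\Delta u,\qquad\nabla_1l(f,z)=-A^\top\Delta v .$$

The first three terms of $N$ sum to $-\langle\Delta u,\Delta v\rangle$, and the last equals $\langle\Delta u,\Delta v\rangle$. So $\kappa_*=0$. Theorem 2 thus recovers (1) and, for regular Bregman divergences, the exact decomposition of [10].

### B. Absolute Error Loss

Two smooth versions of the absolute error appear in [1]. The first is

$$\rho(r)=\frac{2r}\pi\arctan\frac r\epsilon=\frac2\pi\int_\epsilon^\infty\frac{r^2}{r^2+\tau^2}\,d\tau .$$

The integral shows that it is of negative type. Here $\rho''(0)=4/(\pi\epsilon)$ and $\rho''''(0)=-16/(\pi\epsilon^3)$, so $\kappa_*=-\kappa_-=\pi/\epsilon$.

The second is $\rho(r)=\sqrt{r^2+\epsilon}-\sqrt\epsilon$. Formula (12) gives $\kappa_-=-3/\sqrt\epsilon$. We now show that $\kappa_+=0$.

By translation and scaling, take $f=0$ and $\epsilon=1$. Put

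$$a=\sqrt{1+|y|^2},\quad b=\sqrt{1+|z|^2},\quad c=\sqrt{1+|y-z|^2},\quad P=(a-1)(b-1).$$

Then $N=c-a-b+1+\langle y,z\rangle/(ab)$. Substituting $2\langle y,z\rangle=a^2+b^2-1-c^2$ gives

$$2ab\,N=P(P-2)-(ab-c)^2 .$$

This is nonpositive if $P\le2$. If $P>2$, then $c\le a+b$ gives $ab-c\ge P-1$, and again $N\le0$. Finally, $\kappa(y,0,y)=-(2a+1)/a^2$ tends to $0$ as $|y|\to\infty$.

In every dimension, a balanced ensemble with $D<\sqrt\epsilon/3$ therefore satisfies

$$W(Y)-D\le l(Y,f)\le\frac{W(Y)-D}{1-3D/\sqrt\epsilon},$$

with optimal constants on both sides.

### C. Other Smooth Robust Losses

Theorem 3 covers each loss below, including the three that are not convex. For log-cosh, this follows from

$$\log\cosh r=\sum_{n\ge1}\log\Big(1+\frac{4r^2}{(2n-1)^2\pi^2}\Big).$$

| Loss | $\rho(r)$ | $\rho''(0)$ | $\rho''''(0)$ | $\kappa_*=-\kappa_-$ |
|---|---|---|---|---|
| Log-cosh | $\log\cosh r$ | $1$ | $-2$ | $2$ |
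| Cauchy | $\log(1+r^2)$ | $2$ | $-12$ | $3$ |
| Welsch | $1-e^{-r^2}$ | $2$ | $-12$ | $3$ |
| Geman–McClure | $r^2/(1+r^2)$ | $2$ | $-24$ | $6$ |

### D. Huber Loss

The scalar Huber loss has $\rho(r)=r^2/2$ for $|r|\le h$ and $\rho(r)=h|r|-h^2/2$ otherwise. It is regular but not twice differentiable, so (2) does not cover it. We show directly that $\kappa_-=-2/h^2$ and $\kappa_+=0$.

By translation and scaling, take $f=0$ and $h=1$. Let $a\le b$ be the absolute values of $y$ and $z$ in increasing order. The values of $N$ are:

| Range | $y,z$ of equal sign | $y,z$ of opposite sign |
|---|---|---|
| $b\le1$ | $0$ | $-\frac12(a+b-1)_+^2$ |
| $a\le1\le b$ | $\frac12(1-b+a)_+^2-\frac12a^2$ | $-\frac12a^2$ |
| $1\le a$ | $\frac32-2a+\frac12(1-b+a)_+^2$ | $-\frac12$ |

Every entry lies in $[-2\rho(a)\rho(b),0]$. For the first row, use $a+b-1\le ab$. For the second, use $2\rho(b)\ge1$. For the third, use $\frac12\le2a-\frac32\le2\rho(a)^2$. Both endpoints are attained at $a=b=1$.

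### E. Logistic, Exponential and Smooth Hinge Losses

Each of these is a smooth margin loss $\phi(Yz)$ with $\phi'<0$ and $\phi''>0$. Define

$$R_\eta(z)=\eta\phi(z)+(1-\eta)\phi(-z),\qquad \eta(y)=\frac{\phi'(-y)}{\phi'(y)+\phi'(-y)} .$$

Then $y$ is the unique minimizer of $R_{\eta(y)}$. The excess risk $l(y,z)=R_{\eta(y)}(z)-R_{\eta(y)}(y)$ is regular and has the form (14). At a balanced $f$, Theorem 2 therefore gives

$$\sum_kw_kR_\eta(f_k)-R_\eta(f)=D$$

for every $\eta$ in the range of the nonconstant function $\eta(\cdot)$. This identity is affine in $\eta$, so it extends to the hard labels $\eta\in\{0,1\}$. The resulting exact decomposition is the known one in [9].

## IV. Comparison with Earlier Approximations

Consider the loss $\sqrt{1+(y-z)^2}-1$ with equally weighted experts at $\pm0.2$. The convex ensemble $f=0$ is balanced, and $D=\sqrt{1.04}-1$. Both (2) and Theorem 2 then bound the same error, $l-l_{\rm GAD}$. Direct substitution gives:

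| $Y$ | Ensemble loss | True error | Bound from (2) | Bound from Theorem 2 |
|---|---|---|---|---|
| $0.01$ | $5.00\times10^{-5}$ | $2.86\times10^{-6}$ | $1.26\times10^{-3}$ | $2.97\times10^{-6}$ |
| $0.1$ | $4.99\times10^{-3}$ | $2.82\times10^{-4}$ | $3.03\times10^{-3}$ | $2.96\times10^{-4}$ |
| $2$ | $1.24$ | $1.80\times10^{-2}$ | $1.88$ | $7.34\times10^{-2}$ |

As $Y\to f$, the bound from (2) tends to a positive constant, while ours vanishes quadratically. The improvement factor is therefore unbounded.

The expansions in [4], [5] evaluate the curvature of the loss at the true label, so their diversity terms generally need labeled data. The label-free identities in [9], [10] belong to the case $\kappa_*=0$. Theorem 2 gives an optimal label-free bound for every finite $\kappa_*$. Corollary 2 complements the qualitative obstruction in [11] by giving the unavoidable local error to leading order.

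The closest work outside ensemble learning concerns variance inequalities, which bound $W(Y)-W(f)$ from below. Schötz [20] proves one for radial losses that are convex with concave derivative. Its lower bound involves the distances from the label to the individual experts. Our bound is two-sided and also covers nonconvex and asymmetric losses. However, the upper bound in (10) gives no information when $1+\kappa_-D\le0$. In that regime, Theorem 1 and the inequality of [20] can still be informative.

## V. Conclusion and Future Work

We strengthened the GAD theorem in two ways. For convex ensembles with bounded curvature spread, we found the optimal two-sided remainder. For regular losses with finite $\kappa_*$, we showed that the diversity itself controls the relative error of the decomposition, with a constant that no fusion rule or label-free diversity can improve. This constant is explicit and dimension-free for the smooth robust losses treated in Section III.

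Two questions remain open. One is to find a closed form for $\kappa_+$ throughout the class in Theorem 3, where we have shown only that $\kappa_+\le\kappa_*$. The other is to find a formula like (12) for asymmetric losses, where Lemma 2 gives an explicit bound that need not be sharp.

## References

[1] K. Audhkhasi, A. Sethy, B. Ramabhadran and S. S. Narayanan, "Generalized ambiguity decomposition for understanding ensemble diversity," arXiv:1312.7463, 2013.

[2] T. G. Dietterich, "Ensemble methods in machine learning," *Multiple Classifier Systems*, 2000.

[3] A. Krogh and J. Vedelsby, "Neural network ensembles, cross validation, and active learning," *NIPS 7*, 1995.

[4] Z. Jiang, H. Liu, B. Fu and Z. Wu, "Generalized ambiguity decompositions for classification with applications in active learning and unsupervised ensemble pruning," *AAAI*, 2017.

[5] S. Buschjäger, L. Pfahler and K. Morik, "Generalized negative correlation learning for deep ensembling," arXiv:2011.02952, 2020.

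[6] H. Liu, Y. Du and Z. Wu, "Generalized ambiguity decomposition for ranking ensemble learning," *JMLR* 23, 2022.

[7] R. Tirsgaard, L. Fredsgaard, M. Wodrich, M. Jordahn and M. N. Schmidt, "Semi-supervised learning for molecular graphs via ensemble consensus," arXiv:2607.28304, 2026.

[8] L. A. Ortega, R. Cabañas and A. R. Masegosa, "Diversity and generalization in neural network ensembles," *AISTATS*, 2022.

[9] D. Wood, T. Mu and G. Brown, "Bias-variance decompositions for margin losses," *AISTATS*, 2022.

[10] D. Wood, T. Mu, A. M. Webb, H. W. J. Reeve, M. Luján and G. Brown, "A unified theory of diversity in ensemble learning," *JMLR* 24, 2023.

[11] T. Heskes, "Bias-variance decompositions: the exclusive privilege of Bregman divergences," arXiv:2501.18581, 2025.

[12] O. Hölder, "Ueber einen Mittelwerthssatz," *Göttinger Nachrichten*, 1889.

[13] T. Le Gouic, Q. Paris, P. Rigollet and A. J. Stromme, "Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space," arXiv:1908.00828, 2019.

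[14] J. G. Liao and A. Berg, "Sharpening Jensen's inequality," *The American Statistician* 73, 2019.

[15] Y.-H. Kim and R. J. McCann, "Continuity, curvature, and the general covariance of optimal transportation," *J. Eur. Math. Soc.* 12, 2010.

[16] T.-K. L. Wong and J. Yang, "Pseudo-Riemannian geometry embeds information geometry in optimal transport," arXiv:1906.00030, 2019.

[17] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. of Math.* 39, 1938.

[18] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.* 93, 1959.

[19] E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo and L. Wasserman, "Estimating the reach of a manifold," *Electron. J. Statist.* 13, 2019.

[20] C. Schötz, "Variance inequalities for transformed Fréchet means in Hadamard spaces," arXiv:2310.13668, 2023.
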